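\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\mo{m_\oplus}
\def\go{g_\oplus}
\def\Mo{M_\oplus}
\def\cJ{\mathcal{J}}
\def\cQ{\mathcal{Q}}
\def\cW{\mathcal{W}}
\def\EJ{E_{\mathcal{J}}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\dd{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Quadratic growth is the boundary of polynomial-time estimation\\ in Fr\'echet index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Index models for random objects assume that the conditional Fr\'echet mean of a response in a metric space depends on a predictor in $\R^p$ through a few linear projections. The rest of the conditional distribution is unrestricted, and least squares estimation requires a non-convex search over directions. This paper determines when that search can be avoided. If the conditional Fr\'echet function grows quadratically, the index space can be estimated to accuracy $\epsilon$ with sample size and running time polynomial in $p$ and $1/\epsilon$. This holds in response spaces of finite box dimension, for any fixed number of indices, an unknown Lipschitz link and an unknown non-Gaussian design. On the sphere, quadratic growth is the exact boundary. For every growth exponent above two, least squares needs a sample size only linear in $p$, but an algorithm polynomial in $p$ and $1/\epsilon$ would yield efficient quantum algorithms for worst-case lattice problems. This is so even for Gaussian predictors and a link that is a known great circle. A statistical query bound shows that the growth constant must enter the exponent of $p$.
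\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Directions, covariance matrices, phylogenetic trees and probability distributions all arise as responses in regression problems. They cannot be added or scaled, but they can be compared by a metric, and this suffices to define a regression function through conditional Fr\'echet means \cite{PM}. With many predictors, some structure is needed to estimate that function. Following the scalar model of Ichimura \cite{Ich}, Ghosal, Meiring and Petersen \cite{GMP} and, independently, Bhattacharjee and M\"uller \cite{BM} proposed the Fr\'echet single index (FSI) model, in which the conditional Fr\'echet mean depends on $X\in\R^p$ only through $\theta_0'X$.

Both papers study the global minimizer of a non-convex criterion on the unit sphere of $\R^p$. In \cite{GMP}, finding this minimizer is identified as the harder computational task, and $100$ starting values are used when $p=10$. The discussion there raises several further questions: whether methods such as average derivatives or inverse regression can replace least squares, whether high-dimensional predictors and multiple indices can be accommodated, and whether $\theta_0$ can be estimated when Fr\'echet means along incorrect directions are not unique.

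For scalar responses, efficient methods rest on the identity $E(Y|X)=g(\theta_0'X)$, which is linear in $Y$. The FSI model has no such identity. It prescribes only where the conditional Fr\'echet function is minimized, and the conditional expectation of a fixed transformation of $Y$ may depend on all $p$ predictors. It is therefore unclear whether the index can be found efficiently at all.

We show that the answer depends on a familiar quantity, the exponent $\beta$ with which the Fr\'echet function grows around its minimizer. In statistical theory, passing from $\beta=2$ to $\beta>2$ only changes a polynomial rate of convergence \cite{PM,EH}. Computationally, it separates a tractable problem from one that is as hard as worst-case lattice problems. Ordinary mean regression has no such transition, since there the growth is always exactly quadratic.

Section~\ref{sec:back} gives background. Section~\ref{sec:main} constructs a polynomial-time estimator for general response spaces and any fixed number of indices. Section~\ref{sec:sphere} gives lower bounds for spherical responses, Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:proofs} contains the proofs.

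\section{Background on Fr\'echet Regression}
\label{sec:back}

Let $(\Omega,d)$ be a bounded separable metric space and $(X,Y)$ a random element of $\R^p\times\Omega$. The conditional Fr\'echet function, the Fr\'echet regression function and the excess risk are
\[
\Mo(\omega,x)=E\{d^2(Y,\omega)\mid X=x\},\qquad \mo(x)=\argmin_{\omega\in\Omega}\Mo(\omega,x),
\]
\[
D(\omega,x)=\Mo(\omega,x)-\Mo(\mo(x),x).
\]
Rates of convergence are usually derived from a growth condition
\begin{equation}
\label{eq:growth}
D(\omega,x)\ge\kappa^{-1}d^{\beta}(\omega,\mo(x)),\qquad\omega\in\Omega .
\end{equation}
In Hadamard spaces it holds with $\beta=2$ and $\kappa=1$ \cite{Sturm}. On spheres, $\beta=2$ is the regular case, while larger exponents correspond to smeary means \cite{EH}.

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_2$ for the $L^2$ norm of a random variable or vector. Running time counts arithmetic operations, evaluations of elementary functions and evaluations of $d$. The eigendecomposition of a symmetric $p\times p$ matrix is treated as a polynomial-time operation.

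\section{Polynomial-Time Estimation of Fr\'echet Index Models}
\label{sec:main}

\subsection{Model Definition}

Fix $r\ge1$. The Fr\'echet index model states that
\begin{equation}
\label{eq:model}
\mo(x)=\go(\theta_0'x),
\end{equation}
where $\theta_0\in\R^{p\times r}$ has orthonormal columns and $\go:\R^r\to\Omega$ is unknown. The FSI model is the case $r=1$. We do not assume that $Y$ and $X$ are independent given $U=\theta_0'X$. The error of an estimate $\theta$ with orthonormal columns is
\[
\dist(\theta,\theta_0)=\norm{\theta\theta'-\theta_0\theta_0'}=\norm{(I-\theta\theta')\theta_0},
\]
the sine of the largest principal angle between the two column spaces.

\subsection{Estimation}
\label{ss:est}

The estimator proceeds in stages. A stage receives $h\in(0,1]$ and a matrix $\theta$ with $\dist(\theta,\theta_0)\le h$, and aims to return $\theta^+$ with $\dist(\theta^+,\theta_0)\le h/2$. Every $\theta$ is a valid input when $h=1$, so no preliminary estimate is needed. A stage uses four new batches of observations, with empirical means $\PP_1,\dots,\PP_4$, and constants $k\in\mathbb N$, $\tau\in(0,1)$ and $b>0$. Let
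\[
\cQ=\Big\{z\mapsto\sum_{a=0}^{rk}\langle\Theta_a,z^{\otimes a}\rangle:\ \sum_a\norm{\Theta_a}_F^2\le b^2\Big\}
\]
be the polynomials on $\R^p$ of degree at most $rk$ whose coefficient tensors lie in a Euclidean ball.

\begin{enumerate}
\item \emph{Localization.} Let $w(t)=\prod_{a=1}^r\cos^2(\pi t_a/2)\one(|t_a|\le1)$. Independently give each observation a label $J\in\mathbb Z^r$ with $P(J=j\mid X,Y)=w(\theta'X/h-j)$. Set
\[
\Pi=\theta\theta',\qquad S=h^{-1}\Pi+(I-\Pi),\qquad Z=SX-\theta J .
\]
Only labels in $\cJ=\{j:\max_a|j_a|\le kh^{-1}\log^{1/2}(3/h)\}$ are used.

\item \emph{Convex relaxation.} Let $N=k^r$ and $\Lambda=Nk^3$, and let $P_\Delta$ be the Euclidean projection onto the probability simplex in $\R^N$. Let $\cW$ consist of the $N$-tuples of diameter at most $kh$ from an $(h^2/k)$-net of $\Omega$. For each $j\in\cJ$ and $(\omega_1,\dots,\omega_N)\in\cW$, put $\ell_i(y)=h^{-2}\{d^2(y,\omega_i)-d^2(y,\omega_1)\}$ and minimize
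\begin{equation}
\label{eq:relax}
\PP_1\Big[\one(J=j)\big\{q(Z)'\ell(Y)+\Lambda|q(Z)-P_\Delta q(Z)|^2\big\}\Big]
\end{equation}
over $q\in\cQ^N$. The solution $\hat q$ gives probability weights $\hat\lambda(z)=P_\Delta\hat q(z)$ on the tuple.

\item \emph{Selection.} For each $j\in\cJ$, keep the tuple that minimizes $\PP_2[\one(J=j)\sum_i\hat\lambda_i(Z)d^2(Y,\omega_i)]$. Denote its points by $\omega_{ji}$ and its weights by $\hat\lambda_{ji}$.

\item \emph{Smoothing.} Let $\mathcal O$ be a $1/(8L)$-net of $\Omega$, with $L$ as in Section~\ref{ss:theory}. For $o\in\mathcal O$ and $j\in\cJ$, put
\[
f_o(j,z)=h^{-1}\sum_i\hat\lambda_{ji}(z)\{d(\omega_{ji},o)-d(\omega_{j1},o)\},
\]
and let $\hat\psi_o(j,\cdot)$ minimize, over $q\in\cQ$,
\begin{equation}
\label{eq:smooth}
\PP_3\Big[\one(J=j)\big\{(q(Z)-f_o(j,Z))^2+\tau|\nabla q(Z)|^2\big\}\Big].
\end{equation}

\item \emph{Update.} Let $\hat V$ be spanned by the leading $r$ eigenvectors of
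\[
\hat\Gamma=\sum_{o\in\mathcal O}\PP_4\big[\one(J\in\cJ)\nabla\hat\psi_o(J,Z)\nabla\hat\psi_o(J,Z)'\big].
\]
Return an orthonormal basis $\theta^+$ of $S\hat V$.
\end{enumerate}

Problems \eqref{eq:relax} and \eqref{eq:smooth} are convex, and are solved to an accuracy equal to the reciprocal of the batch size. The only enumerations are over $\cJ$, $\cW$ and $\mathcal O$, whose sizes do not depend on $p$. Steps 2 and 3 remove the features of the conditional distribution that the model leaves free. They produce functions $f_o$ that depend, up to a small error, on the index alone.

The last stage also gives a regression estimator. For $x\in\R^p$, take a most probable label $j$ and $z=Sx-\theta j$. Let $\hat m_\oplus(x)$ minimize $\sum_i\hat\lambda_{ji}(z)d^2(\cdot,\omega_{ji})$ over $\{\omega_{j1},\dots,\omega_{jN}\}$, with an arbitrary value if $j\notin\cJ$.

\subsection{Theoretical Properties}
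\label{ss:theory}

The conditions involve known constants $L\ge2$ and $\kappa\ge1$ that do not depend on $p$.

\begin{itemize}
\item[(S)] $\Omega$ has diameter at most $L$. For each $\delta\in(0,1]$, a $\delta$-net of $\Omega$ can be listed in at most $(L/\delta)^L$ operations.

\item[(F)]
\begin{enumerate}[i)]
\item $E\exp\{(v'X)^2/L^2\}\le2$ for every unit vector $v$.
\item Let $\Pi$ be an orthogonal projection of rank at most $r$, possibly zero, and $v$ a unit vector with $\Pi v=0$. For all $\zeta\in(0,1]$ and all $C^1$ functions $F$ with polynomially bounded gradient,
\[
|E\,\partial_vF(X)|\le L\big\{\zeta^{-1}\norm{F(X)}_2+\zeta\norm{(I-\Pi)\nabla F(X)}_2\big\}.
\]
\end{enumerate}

\item[(G)] $\go$ is $L$-Lipschitz. For each unit vector $v\in\R^r$ there is a segment $[u,u+sv]$ such that $d(\go(u),\go(u+sv))\ge1/L$ and, on the $1/L$-neighborhood of the segment, the law of $U$ is at least $1/L$ times Lebesgue measure.

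\item[(M)] For almost every value $x$ of $X$, all $\omega\in\Omega$ and all $u\in\R^r$,
\[
\text{i) }\ D(\omega,x)\ge\kappa^{-1}d^2(\omega,\mo(x)),\qquad\qquad
\text{ii) }\ D(\go(u),x)\le L|u-\theta_0'x|^2 .
\]
\end{itemize}

Part ii) of (F) is a weak form of integration by parts. It holds, without the gradient term, when the location Fisher information matrix of $X$ has norm at most $L^2$. Lemma~\ref{lma:cube} verifies it for the uniform distribution on $[-1,1]^p$, which up to scaling is the simulation design of \cite{GMP}. It is preserved by rotations, translations and mixtures, and hence by adding any independent random vector to $X$. The estimator does not use the distribution of $X$. Assumption (G) is an identifiability condition. For $r=1$, it asks that the link be non-constant on an interval where the index has a density bounded below.

Part i) of (M) is \eqref{eq:growth} with $\beta=2$. Part ii) is automatic, after enlarging $L$, in two broad settings. The first is a compact Riemannian manifold without boundary. There $d^2(y,\cdot)$ is semiconcave uniformly in $y$, so $D(\omega,x)\le Cd^2(\omega,\mo(x))$. The second is an arbitrary space $\Omega$, provided that the conditional laws $P_x$ satisfy \eqref{eq:model} for all $x\in\R^p$ and are Lipschitz in total variation. Indeed, with $\tilde x=x+\theta_0(u-\theta_0'x)$,
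\begin{align*}
D(\go(u),x)&\le D(\go(u),x)+D(\mo(x),\tilde x)\\
&=\int\{d^2(y,\go(u))-d^2(y,\mo(x))\}\dd(P_x-P_{\tilde x})(y)\le C|u-\theta_0'x|^2 .
\end{align*}
Thus Lipschitz conditional laws on a closed ball of the tree space of \cite{BHV} satisfy all of (M), even if the regression function lies in a singular stratum.

\begin{theorem}
\label{thm:upper}
Suppose that \eqref{eq:model}, (S), (F), (G) and (M) hold. There are constants $C_0=C_0(r,L)$, $K\le C_0\kappa$ and $C_1=C_1(r,L,\kappa)$ with the following property. For $\epsilon,\alpha\in(0,1)$, given
\[
n\ge C_1\,\alpha^{-2}\,p^{K}\,\epsilon^{-(r+2)}\log^{r+1}(3/\epsilon)
\]
independent observations, the procedure of Section~\ref{ss:est} returns $\hat\theta$ such that $\dist(\hat\theta,\theta_0)\le\epsilon$ with probability at least $1-\alpha$. Its running time is bounded by a polynomial in $n$ that depends only on $r$, $L$ and $\kappa$.
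\end{theorem}

\begin{cor}
\label{cor:reg}
Under the conditions of Theorem~\ref{thm:upper}, with probability at least $1-\alpha$,
\[
\int d^2(\hat m_\oplus(x),\mo(x))\dd F_X(x)\le C_0\epsilon^2,
\]
where $F_X$ is the law of $X$.
\end{cor}

If the accuracy is fixed, neither quadratic growth nor finite dimension is needed. The next result covers, for example, the Wasserstein space of distributions on a compact subset of a Euclidean space.

\begin{theorem}
\label{thm:ptas}
Suppose that \eqref{eq:model}, (F) and (G) hold, that $\Omega$ has diameter at most $L$, and that a finite $\delta$-net of $\Omega$ is available for each $\delta>0$. Suppose also that, for a known positive function $\varsigma$, $D(\omega,x)\ge\varsigma(\delta)$ whenever $d(\omega,\mo(x))>\delta$. Then, for any $\epsilon,\alpha\in(0,1)$, there are $C$ and $K$ not depending on $p$ such that one stage with $h=1$ and $n\ge Cp^K$ observations gives $\dist(\hat\theta,\theta_0)\le\epsilon$ with probability at least $1-\alpha$, in time polynomial in $n$.
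\end{theorem}

Neither theorem assumes anything about Fr\'echet means conditional on $\theta'X$ for $\theta\ne\theta_0$. For designs satisfying (F), this answers the uniqueness question raised in \cite{GMP}.

\subsection{Comparison with Alternative Estimators}
\label{ss:comp}

The estimator of \cite{GMP} is shown there to be consistent for fixed $p$. The binned estimator of \cite{BM} has a normal limit, scaled by the square root of a number of bins that grows more slowly than $n^{1/3}$. For fixed $p$ and $r=1$, Theorem~\ref{thm:upper} gives the faster rate $n^{-1/3}$ up to logarithms, under different assumptions and without a limit law. These estimators, like the neural network method of \cite{CZIM}, require non-convex optimization. The spectral methods of \cite{YY,ZXL} are fast, but they target the directions on which the whole conditional distribution depends. Under \eqref{eq:model}, those directions can span $\R^p$.

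For scalar responses, efficient algorithms are known for monotone links \cite{KS}, for Gaussian designs \cite{DPLB,DIKR} and for known design densities \cite{YXKH}; see \cite{BH} for a survey. Robust learning under log-concave designs is studied in \cite{DKM}. The closest algorithm to ours is that of \cite{DIKR}. It also alternates localization, polynomial regression and gradient outer products, for real responses and Gaussian predictors. Its cost is polynomial in $1/\epsilon$ under independent noise and exponential in a power of $1/\epsilon$ under adversarial noise.

Several other ingredients have precedents. Shrinking a window along the current index estimate is the structure adaptive idea of \cite{HJPS}, and gradient outer products are a standard tool \cite{XTLZ}. Optimizing over polynomials in place of a non-convex class goes back at least to \cite{KKMS}, and replacing manifold values by probability weights is used in imaging \cite{LSKC}. The main new point is that, under (M), polynomials of one fixed degree $O(\kappa)$ recover the conditional Fr\'echet mean at every scale $h$.

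\section{Lower Bounds for Spherical Data}
\label{sec:sphere}

Let $\Omega$ be the unit sphere $S^2$ or its equator $S^1$, with geodesic distance. Write points as $(t,z)$, with longitude $t$ and latitude $z$, and let $\go(u)=(u\bmod2\pi,0)$ be the unit speed great circle. Denote by $\mathcal P_p(\beta,\kappa)$ the set of laws for which $X\sim N(0,I_p)$, \eqref{eq:model} holds with $r=1$ and this known link, and \eqref{eq:growth} holds.

Conditions (S), (F), (G) and part ii) of (M) hold on this class with an absolute constant $L$. Hence Theorem~\ref{thm:upper} applies when $\beta=2$.

For $\beta>2$ we use the continuous learning with errors (CLWE) problem. Let $\gamma^2=26(p-1)$, and let $v_0$ be an unknown unit vector, uniformly distributed in $\R^{p-1}$. One observes independent pairs $(V,\Xi)$ with $V\sim N(0,I_{p-1})$, and must decide between
\begin{equation}
\label{eq:clwe}
\Xi=\gamma v_0'V+N(0,1)\pmod{2\pi}\qquad\text{and}\qquad\Xi\ \text{uniform and independent of }V .
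\end{equation}
Bruna, Regev, Song and Tang \cite{BRST} proved that a polynomial-time test with non-negligible advantage yields polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. In their normalization, \eqref{eq:clwe} has noise level $(2\pi)^{-1/2}$ and frequency $\gamma/\sqrt{2\pi}\ge2\sqrt{p-1}$, as their theorem requires.

\begin{theorem}
\label{thm:lattice}
Let $\Omega$ be $S^1$ or $S^2$. For every $\beta>2$ there are constants $\kappa$ and $C$, depending only on $\beta$, such that the following hold.
\begin{enumerate}[i)]
\item For every law in $\mathcal P_p(\beta,\kappa)$, the least squares estimator satisfies $\dist(\hat\theta,\theta_0)\le\epsilon$ with probability at least $2/3$ when $n\ge Cp\epsilon^{-2\beta}$.
\item If an algorithm achieves the same accuracy and probability for every such law, with sample size and running time polynomial in $p$ and $1/\epsilon$, then \eqref{eq:clwe} can be decided in polynomial time with advantage at least $1/2$ for all large $p$.
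\end{enumerate}
\end{theorem}

Assuming quantum hardness of these lattice problems, Theorems~\ref{thm:upper} and~\ref{thm:lattice} give a dichotomy. \emph{Among the exponents $\beta\ge2$, the index of a spherical FSI model can be estimated in time polynomial in $p$ and $1/\epsilon$ for every fixed $\kappa$ if and only if $\beta=2$.} CLWE was previously used in \cite{SZB} for scalar index models with rapidly oscillating links. Here the link is fixed, and the difficulty comes entirely from the distribution of the response around its Fr\'echet mean.

The last result concerns the exponent $K$. A statistical query algorithm with tolerance $t$ adaptively chooses functions $\phi:\R^p\times\Omega\to[-1,1]$ and receives $E\phi(X,Y)$ up to an arbitrary error of at most $t$. This models procedures based on averages of about $t^{-2}$ observations \cite{FGRVX}.

\begin{theorem}
\label{thm:sq}
There is an absolute constant $C$ with the following property. Fix an integer $k\ge1$, and let $\kappa\ge Ck$ if $\Omega=S^1$ and $\kappa\ge Ck\log(2k)$ if $\Omega=S^2$. For any algorithm making at most $\exp(p^{1/3})$ queries of tolerance $p^{-k/8}$, there are a law in $\mathcal P_p(2,\kappa)$ and valid answers under which its output, a unit vector $\hat\theta$, satisfies $P(|\hat\theta'\theta_0|\ge1/2)\to0$ as $p\to\infty$.
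\end{theorem}

In this sense, the order $K=O(\kappa)$ in Theorem~\ref{thm:upper} is matched on the circle, and matched up to a logarithm on the sphere.

\section{Discussion}
\label{sec:disc}

The results give two answers to the question in \cite{GMP} about alternatives to least squares. A derivative-based method works for general object responses and multiple indices, once the conditional Fr\'echet mean has been isolated by a convex relaxation. Without quadratic growth, and under the stated lattice assumption, no method has cost polynomial in both $p$ and $1/\epsilon$, although Theorem~\ref{thm:ptas} shows that each fixed accuracy remains attainable.

These are statements about computational complexity. The exponents produced by the proofs are large, and the procedure is not proposed for practical use in its present form. We do not claim that the dependence on $\epsilon$ is optimal. The hard distributions in Theorem~\ref{thm:lattice} are not uniformly smooth in $x$, and on $S^2$ they have no density. Uniform smoothness may raise the critical exponent above two, and its value in that case remains open.

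\section{Proofs}
\label{sec:proofs}

Lemma~\ref{lma:cube} verifies (F) for the cube. Lemmas~\ref{lma:local}--\ref{lma:grad} analyze one stage of the estimator, and Lemmas~\ref{lma:ring} and~\ref{lma:amp} prepare the lower bounds. The main results are proved in Section~\ref{ss:mainproofs}.

\subsection{Lemmas~\ref{lma:cube}--\ref{lma:amp} and their proofs}

Constants $c$ and $C$ depend only on $r$ and $L$, while $C_*$ may also depend on $k$, $\tau$ and $\kappa$. We assume that $k$ and $1/\tau$ exceed a suitable constant $C$. The bound $|d^2(y,\omega)-d^2(y,\tilde\omega)|\le2Ld(\omega,\tilde\omega)$ is used repeatedly.

\begin{lemma}
\label{lma:cube}
The uniform distribution on $[-1,1]^p$ satisfies (F) with $L$ depending only on $r$.
\end{lemma}

\begin{proof}
Part i) follows from Hoeffding's lemma. For part ii), write $\Pi=BB'$, where $B$ has orthonormal columns $b_1,b_2,\dots$, and let $b_0=v$. Put $\chi(s)=\min\{1,(1-|s|)/\zeta^2\}$, $H=\mathrm{diag}(\chi(x_1),\dots,\chi(x_p))$ and $G=B'HB$. Define
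\[
\xi(x)=H\{\det(G)v-B\,\mathrm{adj}(G)B'Hv\}=\sum_a\alpha_a(x)Hb_a,
\]
with $\xi=Hv$ if $\Pi=0$. Then $B'\xi=0$, and $\xi_i=0$ on the faces $x_i=\pm1$.

The $\alpha_a$ are fixed polynomials in the numbers $b_a'Hb_{\tilde a}\in[-1,1]$, and $\xi=v$ when $H=I$. Hence $\norm{\xi-v}_2\le C\sum_a\norm{(I-H)b_a}_2\le C\zeta$. Writing $\dot\chi$ for the derivative of $\chi$, we also have
\[
|\dv\xi|\le C\sum_a\Big\{\Big|\sum_i\dot\chi(x_i)b_{ai}\Big|+\sum_i|\dot\chi(x_i)|b_{ai}^2\Big\}.
\]
The variables $\dot\chi(X_i)$ are independent with mean zero and variance $\zeta^{-2}$, so $\norm{\dv\xi}_2\le C/\zeta$. Integration by parts gives $E\partial_vF=-E(F\dv\xi)+E\{(v-\xi)'(I-\Pi)\nabla F\}$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

Until the end of Lemma~\ref{lma:grad}, fix a stage with input $(\theta,h)$ satisfying $\dist(\theta,\theta_0)\le h$, and let $n$ be the batch size. Define
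\[
A=h^{-1}S^{-1}\theta_0=\Pi\theta_0+h^{-1}(I-\Pi)\theta_0,\qquad T=A'Z,\qquad u_j=h\theta_0'\theta j .
\]
Since $X=S^{-1}Z+h\theta J$, we have $U=u_J+hT$. Put
\[
\sigma^2=2rL^2,\qquad T_0^2=4rk\sigma^2,\qquad\varepsilon_n^2=n^{-1}p^{3rk}h^{-(r+2)}\log^{r+1}(3/h).
\]
``With high probability'' means with probability at least $1-C_*\varepsilon_n$. In proving such a statement we may assume that $\varepsilon_n$ is below any given constant $1/C_*$. We write $\EJ[\,\cdot\,]=E[\one(J\in\cJ)\,\cdot\,]$. Population risks of fitted functions are taken over a new observation, with the fits held fixed.

\begin{lemma}
\label{lma:local}
Under (F), $I\preceq A'A\preceq2I$, $E\exp(|T|^2/\sigma^2)\le6$ and $P(J\notin\cJ)\le h^2/k$. Moreover, if $F(j,\cdot)$ is $C^1$ with polynomially bounded gradient for each $j\in\cJ$, then for all unit vectors $v$ and $\zeta\in(0,1]$,
\begin{equation}
\label{eq:ibp}
|\EJ\,\partial_vF(J,Z)|\le C\big\{\zeta^{-1}(\EJ F^2)^{1/2}+\zeta(\EJ|\nabla F|^2)^{1/2}\big\}.
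\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $A'A=\theta_0'\Pi\theta_0+h^{-2}\theta_0'(I-\Pi)\theta_0$. Next, $\theta'Z\in[-1,1]^r$ and $(I-\Pi)Z=(I-\Pi)X$. Therefore $|T|^2\le2r+2\sum_a(v_a'X)^2$, where the columns $v_a$ of $h^{-1}(I-\Pi)\theta_0$ have norm at most one. Jensen's inequality and (F) give the second claim. If $J\notin\cJ$, some coordinate of $\theta'X$ exceeds $k\log^{1/2}(3/h)/2$ in absolute value. This has probability at most $2r(h/3)^{k^2/(4L^2)}\le h^2/k$.

For \eqref{eq:ibp}, set $F(j,\cdot)=0$ for $j\notin\cJ$ and let
\[
\tilde F(x)=E\{F(J,Z)\mid X=x\}=\sum_jw(\theta'x/h-j)F(j,Sx-\theta j).
\]
Differentiation gives
\[
S^{-1}\nabla\tilde F(x)=E\{\nabla F(J,Z)\mid X=x\}+\theta\sum_j\nabla w(\theta'x/h-j)F(j,Sx-\theta j).
\]
Since $\sum_j|\nabla w(t-j)|^2/w(t-j)\le r\pi^2$, with $0/0=0$, the last term has $L^2$ norm at most $C\norm{F}_2$. Thus $\norm{S^{-1}\nabla\tilde F}_2\le\norm{\nabla F}_2+C\norm{F}_2$, and
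\[
|E\partial_vF(J,Z)|\le h|E\partial_{\Pi v}\tilde F(X)|+|E\partial_{(I-\Pi)v}\tilde F(X)|+C\norm{F}_2 .
\]
Apply part ii) of (F) to the first term with the zero projection, and to the second with $\Pi$. Both $h|\nabla\tilde F|$ and $|(I-\Pi)\nabla\tilde F|$ are at most $|S^{-1}\nabla\tilde F|$, which proves \eqref{eq:ibp}.
\end{proof}

\begin{lemma}
\label{lma:poly}
The following polynomials on $\R^r$ exist, with degree at most $rk$ and with coefficients bounded in terms of $r$, $L$ and $k$.
\begin{enumerate}[i)]
\item Let $v_1,\dots,v_N$ be the centers of the $N=k^r$ equal subcubes of $[-T_0,T_0]^r$. There are $Q_1,\dots,Q_N$ such that, for $|t|\le T_0$, the $Q_i(t)$ are probability weights with $\sum_iQ_i(t)|v_i-t|^2\le C/k$, and, for $|t|>T_0$, $\sum_i|Q_i(t)|\le(2|t|/T_0)^{rk}$. Furthermore,
\begin{equation}
\label{eq:tail}
E\big\{(2|T|/T_0)^{2rk}\one(|T|>T_0)\big\}\le6e^{-2rk}.
\end{equation}
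\item Let $\Psi\in C^2(\R^r)$ satisfy $|\Psi(0)|\le3k$, $|\nabla\Psi|\le L$ and $\norm{\nabla^2\Psi}\le C\tau^{-1/2}$. There is $Q$ with $|Q-\Psi|+|\nabla Q-\nabla\Psi|\le\varrho$, where the function $\varrho$ does not depend on $\Psi$ and $E\varrho^2(T)\le C\tau^{-1}k^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $\mathcal K(s)\propto\{\sin(k_0s/2)/\sin(s/2)\}^4$, with $k_0=\lfloor k/2\rfloor+1$, be the Jackson kernel. It is an even trigonometric polynomial of degree at most $k$, and a probability density on $[-\pi,\pi]$ with second moment at most $C/k^2$. For $t=T_0\cos a$, let $\mu_t$ be the image under $s\mapsto T_0\cos s$ of the density $\mathcal K(s-a)+\mathcal K(s+a)$ on $[0,\pi]$. Then $\int(v-t)^2\dd\mu_t(v)\le CT_0^2/k^2\le C/k$.

This density is even in $a$, so it is a polynomial of degree at most $k$ in $t$. It therefore defines a signed measure $\mu_t$ for all $t\in\R$. By Chebyshev's extremal inequality, a polynomial of degree $k$ bounded by one on $[-T_0,T_0]$ is bounded by $(2|t|/T_0)^k$ outside. Applying this to integrals of functions bounded by one gives the same bound for the total variation of $\mu_t$. For $t\in\R^r$, let $Q_i(t)$ be the mass that $\mu_{t_1}\otimes\dots\otimes\mu_{t_r}$ gives to the $i$-th subcube. The subcubes have diameter at most $Ck^{-1/2}$, so the stated properties follow. The coefficients are bounded because $|Q_i|\le1$ on $[-1,1]^r$.

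For $s=|T|/T_0\ge1$ we have $(2s)^{2rk}\le e^{2rks^2}\le e^{-2rk}e^{|T|^2/\sigma^2}$. Lemma~\ref{lma:local} now gives \eqref{eq:tail}.

ii) Fix a real Schwartz function $\vartheta$ with integral one whose Fourier transform is supported in the unit ball. Let $\nu=k^{1/4}$ and $\tilde\Psi=\Psi*\{\nu^r\vartheta(\nu\,\cdot)\}$. Then $|\tilde\Psi-\Psi|+|\nabla\tilde\Psi-\nabla\Psi|\le C\tau^{-1/2}/\nu$. By Bernstein's inequality for band-limited functions, directional derivatives of $\nabla\tilde\Psi$ of order $a$ are bounded by $C\nu^a$. The Taylor polynomial $Q$ of $\tilde\Psi$ of degree $k$ at zero thus satisfies the pointwise bound with
\[
\varrho(t)=C\tau^{-1/2}k^{-1/4}+C(1+|t|)(\nu|t|)^k/k! .
\]
By Lemma~\ref{lma:local}, the second term, evaluated at $T$, has $L^2$ norm at most $(Ck^{3/4})^{k+1}/k!\le Ck^{-1/4}$.
\end{proof}

Since $\norm A\le\sqrt2$, we can and do choose $b=b(r,L,k)$ so that $z\mapsto Q(A'z)$ belongs to $\cQ$ for every polynomial $Q$ in Lemma~\ref{lma:poly}.

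\begin{lemma}
\label{lma:erm}
Fix one tuple in $\cW$ for each $j\in\cJ$. With high probability, the population objective of \eqref{eq:relax} at the computed solutions, summed over $j$, is within $1/k$ of its minimum. The same holds for \eqref{eq:smooth} for each $o$, conditionally on the first two batches.
\end{lemma}

\begin{proof}
We have $|\ell_i|\le2Lk/h$ and $|f_o|\le k$. In either problem, the integrand and its Lipschitz constant with respect to the coefficients are bounded by $H_j=C_*h^{-1}(1+|Z|)^{2rk}\one(J=j)$. The coefficients range over a set of diameter at most $C_*$ and dimension at most $C_*p^{rk}$. By the bracketing bound for Lipschitz classes and the bracketing maximal inequality \cite[Theorems 2.7.11 and 2.14.2]{VW}, the expected supremum of the difference between the empirical and population objectives is at most $C_*(p^{rk}/n)^{1/2}\norm{H_j}_2$.

Part i) of (F) gives $E(1+|Z|)^{4rk}\le C_*p^{2rk}$, so $\sum_j\norm{H_j}_2\le C_*|\cJ|^{1/2}h^{-1}p^{rk}$. The sum of the suprema therefore has expectation at most $C_*\varepsilon_n$. The optimization errors total $|\cJ|/n\le C_*\varepsilon_n^2$. Markov's inequality completes the proof.
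\end{proof}

The accuracy of Steps 2 and 3 is measured by
\[
\eta=h^{-2}\EJ\sum_i\hat\lambda_{Ji}(Z)\,d^2(\omega_{Ji},\mo(X)).
\]

\begin{lemma}
\label{lma:lift}
Under (S), (F), (G) and (M), $\eta\le C\kappa/k$ with high probability.
\end{lemma}

\begin{proof}
For each $j$, choose net points $\omega_{ji}^*$ within $h^2/k$ of $\go(u_j+hv_i)$. This tuple has diameter at most $Ck^{1/2}h\le kh$, so it belongs to $\cW$. We first analyze \eqref{eq:relax} for these tuples. Let $D_i=h^{-2}D(\omega^*_{Ji},X)\ge0$ and $\mathbf D=(D_1,\dots,D_N)'$. Part ii) of (M) and the identity $U=u_J+hT$ give
\begin{equation}
\label{eq:Di}
D_i\le L|v_i-T|^2+2L/k\le C(k+|T|^2).
\end{equation}
As $J$ and $Y$ are independent given $X$, the vector $\bar\ell=E\{\ell(Y)\mid X,J\}$ has entries $D_i-D_1$. Hence $\EJ|\bar\ell|^2\le CNk^2$. For any $q\in\R^N$,
\[
q'\bar\ell=(P_\Delta q)'\mathbf D-D_1+(q-P_\Delta q)'\bar\ell,\qquad
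|(q-P_\Delta q)'\bar\ell|\le\Lambda|q-P_\Delta q|^2+\frac{|\bar\ell|^2}{4\Lambda}.
\]
Apply these relations to the computed solution and to $q^*=(Q_1(T),\dots,Q_N(T))'$. By Lemma~\ref{lma:erm}, with high probability the fitted weights $\lambda^*$ for these tuples satisfy
\[
\EJ(\lambda^{*\prime}\mathbf D)\le\EJ\big\{(P_\Delta q^*)'\mathbf D+2\Lambda|q^*-P_\Delta q^*|^2\big\}+\frac{\EJ|\bar\ell|^2}{2\Lambda}+\frac1k .
\]
When $|T|\le T_0$, $P_\Delta q^*=q^*$, and the expression in braces is at most $C/k$ by \eqref{eq:Di} and Lemma~\ref{lma:poly}. When $|T|>T_0$, it is at most $C\Lambda(2|T|/T_0)^{2rk}$. By \eqref{eq:tail} and $\Lambda=k^{r+3}$,
\begin{equation}
\label{eq:oracle}
\EJ(\lambda^{*\prime}\mathbf D)\le C/k .
\end{equation}

For the selection step, condition on the first batch. For each label $j$ and each tuple, let
\[
\xi=\one(J=j)\sum_i\hat\lambda_i(Z)\{d^2(Y,\omega_i)-d^2(Y,\mo(X))\}.
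\]
Step 3 minimizes $\PP_2\xi$. We have $|\xi|\le L^2$, and Jensen's inequality with part i) of (M) gives $E\xi^2\le4L^2\kappa E\xi$. Bernstein's inequality yields
\[
P(|\PP_2\xi-E\xi|>E\xi/2+t)\le2\exp\{-nt/(C\kappa)\},\qquad t>0 .
\]
Thus $\Delta_j=\max_{\cW}(|\PP_2\xi-E\xi|-E\xi/2)_+$ has expectation at most $C\kappa\log(2|\cW|)/n\le C_*\log(3/h)/n$, by (S). With high probability, $\sum_j\Delta_j\le h^2/k$. The variables $\hat\xi_j$ and $\xi_j^*$ belonging to the selected tuple and to $(\omega^*_{ji})_i$ satisfy $E\hat\xi_j\le3E\xi_j^*+4\Delta_j$. Summing over $j$ and using \eqref{eq:oracle} gives $\sum_jE\hat\xi_j\le Ch^2/k$. Finally, part i) of (M) gives $\eta\le\kappa h^{-2}\sum_jE\hat\xi_j$.
\end{proof}

\begin{lemma}
\label{lma:grad}
Assume (F) and (G). Let $P_{\hat V}$ and $P_A$ be the orthogonal projections onto $\hat V$ and the column space of $A$. Conditionally on the first two batches, with high probability,
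\[
\norm{P_{\hat V}-P_A}^2\le Ca,\qquad a=\tau^{1/2}+\tau^{-2}k^{-1/2}+\eta/\tau .
\]
The constants depend on $\Omega$ only through $L$ and $|\mathcal O|$.
\end{lemma}

\begin{proof}
We may assume $a\le1$. Fix $o\in\mathcal O$ and drop it from the notation. The function
\[
\phi_j(t)=h^{-1}\{d(\go(u_j+ht),o)-d(\omega_{j1},o)\}
\]
is $L$-Lipschitz. Writing $\phi=\phi_J(T)$, the triangle and Jensen inequalities give $\EJ(f-\phi)^2\le\eta$.

Let $\mathcal E$ be standard exponential and let $G\sim N(0,I_p)$ be independent of it. Put
\[
\Psi_j(t)=E\phi_j\big(t+\sqrt{2\tau\mathcal E}\,A'G\big),\qquad\psi(j,z)=\Psi_j(A'z).
\]
Since $I\preceq A'A\preceq2I$ and $E\mathcal E^{-1/2}<\infty$, the function $\Psi_j$ is $C^2$, with $|\Psi_j-\phi_j|\le C\tau^{1/2}$, $|\nabla\Psi_j|\le L$ and $\norm{\nabla^2\Psi_j}\le C\tau^{-1/2}$. Integrating the heat equation against the exponential density gives the resolvent identity
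\begin{equation}
\label{eq:resolvent}
\psi(j,z)-\tau\dv\nabla\psi(j,z)=\phi_j(A'z).
\end{equation}

We show that $\nabla\hat\psi$ is close to $\nabla\psi$. Let $\norm u_\tau^2=\EJ(u^2+\tau|\nabla u|^2)$ and $R(q)=\EJ\{(q-f)^2+\tau|\nabla q|^2\}$. Suppose that $q(j,\cdot)\in\cQ$ for each $j$, and let $u=q-\psi$. By \eqref{eq:resolvent},
\[
R(q)-R(\psi)=\norm u_\tau^2+2\EJ\{(\phi-f)u\}+2\tau\EJ\dv(u\nabla\psi).
\]
The vector $\nabla\psi$ lies in the column space of $A$. The divergence is therefore a sum of $r$ terms $\partial_vF$, with $F=u\,\partial_v\psi$ and $v$ ranging over an orthonormal basis of that space. Each satisfies $\EJ F^2\le C\norm u_\tau^2$ and $\EJ|\nabla F|^2\le C\tau^{-1}\norm u_\tau^2$. Using \eqref{eq:ibp} with $\zeta=\tau^{1/4}$, we obtain
\begin{equation}
\label{eq:energy}
\big|R(q)-R(\psi)-\norm u_\tau^2\big|\le C(\eta^{1/2}+\tau^{3/4})\norm u_\tau\le\tfrac12\norm u_\tau^2+C(\eta+\tau^{3/2}).
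\end{equation}

Define a comparison function $q^*$ as follows. If $|\phi_j(0)|\le2k$, let $q^*(j,z)=Q(A'z)$, with $Q$ obtained from $\Psi_j$ by part ii) of Lemma~\ref{lma:poly}. Otherwise let $q^*(j,\cdot)=0$. For labels of the second kind, $|f|\le k$ implies
\[
|\psi|+\tau^{1/2}|\nabla\psi|\le|f-\phi|+2k\qquad\text{and}\qquad k\le|f-\phi|+L|T| .
\]
Hence $k\le2|f-\phi|$ unless $|T|>k/(2L)$, an event of probability at most $Ck^{-3}$. Combining the two cases gives $\norm{q^*-\psi}_\tau^2\le C(\tau^{-1}k^{-1/2}+\eta)$. By Lemma~\ref{lma:erm}, $R(\hat\psi)\le R(q^*)+1/k$ with high probability. Two applications of \eqref{eq:energy} then give
\begin{equation}
\label{eq:graderr}
\EJ|\nabla\hat\psi-\nabla\psi|^2\le\tau^{-1}\norm{\hat\psi-\psi}_\tau^2\le Ca .
\end{equation}

Next consider $\Gamma=\sum_o\EJ(\nabla\psi_o\nabla\psi_o')$. With $\bar\phi_o(u)=E\,d(\go(u+h\sqrt{2\tau\mathcal E}A'G),o)$, we have $\nabla\psi_o(J,Z)=A\nabla\bar\phi_o(U)$. Thus
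\[
\Gamma=AHA',\qquad H=\sum_o\EJ\{\nabla\bar\phi_o(U)\nabla\bar\phi_o(U)'\}\preceq CI .
\]
Given a unit vector $v\in\R^r$, take the segment $[u,u+sv]$ in (G) and a point $o\in\mathcal O$ within $1/(8L)$ of $\go(u)$. For small $\tau$, $\bar\phi_o$ is uniformly within $1/(8L)$ of $d(\go(\cdot),o)$. Consequently,
\[
\bar\phi_o(\tilde u+sv)-\bar\phi_o(\tilde u)\ge1/(4L)\qquad\text{whenever }|\tilde u-u|\le1/(8L^2).
\]
Integrating $|\partial_v\bar\phi_o|$ over the resulting tube, on which the law of $U$ is bounded below, gives $E|\partial_v\bar\phi_o(U)|\ge2c$. Since $P(J\notin\cJ)\le1/k$ and $|\partial_v\bar\phi_o|\le L$, it follows that $v'Hv\ge c^2$. So $\Gamma$ has the same column space as $A$, and its nonzero eigenvalues are at least $c^2$.

Let $\bar\Gamma$ be the expectation of $\hat\Gamma$ given the first three batches. By \eqref{eq:graderr}, $\norm{\bar\Gamma-\Gamma}\le Ca^{1/2}$. Since $|\nabla\hat\psi_o|\le C_*(1+|Z|)^{rk}$, we have $E\norm{\hat\Gamma-\bar\Gamma}_F^2\le C_*p^{2rk}/n$. Therefore $\norm{\hat\Gamma-\bar\Gamma}\le1/k\le a^{1/2}$ with high probability. The Davis--Kahan theorem completes the proof.
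\end{proof}

The next lemma realizes a pure oscillation as a Fr\'echet function along the equator, while keeping all minimizers on the equator. Constants in the next two lemmas are absolute.

\begin{lemma}
\label{lma:ring}
Let $\Omega$ be $S^1$ or $S^2$. For each integer $l\ge1$ and complex $\xi$ with $|\xi|\le1$, there is a probability measure $\mu_{l,\xi}$ on $\Omega$ whose Fr\'echet function $M$ satisfies
\begin{equation}
\label{eq:ring}
M(t,0)=c_l-a_l\re(\bar\xi e^{\ii lt}),\qquad M(t,z)\ge M(t,0)+z^2/2 .
\end{equation}
Here $c_l$ and $a_l$ do not depend on $\xi$, with $a_l\ge c/l^2$ on $S^1$ and $a_l\ge c/\{l^2\log(2l)\}$ on $S^2$. The function $\mathrm d\mu_{l,\xi}/\mathrm d\mu_{l,0}-1$ is real-linear in $\xi$ and bounded by one in absolute value.
\end{lemma}

\begin{proof}
Let $\varphi$ have density $1-\re(\bar\xi e^{\ii l\varphi})$ relative to the uniform law on the circle. Consider the random point $(\varphi+\pi,\pm z_0)$ with an independent fair sign, where $z_0=0$ on $S^1$ and $z_0=1/l$ on $S^2$. Let $M_0$ be its Fr\'echet function, $\rho=\cos z_0$ and $G(x)=\arccos^2x$. Then $M_0(t,0)=G_0-G_l\re(\bar\xi e^{\ii lt})$, where $G_l$ is the $l$-th Fourier coefficient of $s\mapsto G(-\rho\cos s)$. The power series of $\arcsin^2$ gives
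\[
G(x)=\sum_{j\ge1}b_j\Big(\frac{1-x}2\Big)^j,\qquad b_j=\frac{2\cdot4^j}{j^2\binom{2j}j}\ge2j^{-3/2}.
\]
The function $(1+\rho\cos s)/2=(1-\rho)/2+\rho\cos^2(s/2)$ has nonnegative Fourier coefficients, and the $l$-th coefficient of its $j$-th power is at least $\rho^j4^{-j}\binom{2j}{j+l}$. By Stirling's formula, this is at least $c/l$ for $l^2\le j\le2l^2$. Summing over these $j$ gives $G_l\ge c/l^2$, which settles the case of $S^1$.

On $S^2$, the inner product of the random point with $(t,z)$ is $x\cos z\pm\sin z\sin z_0$, where $x=-\rho\cos(\varphi-t)$. The series shows that $G$ is convex. Averaging over the sign, the squared distance is therefore at least
\[
G(x\cos z)\ge G(x)-(1-\cos z)\,2\pi(1-x^2)^{-1/2}.
\]
Now $1-x^2=\sin^2z_0+\rho^2\sin^2(\varphi-t)$, and $\varphi$ has density at most two. Integration gives $M_0(t,z)\ge M_0(t,0)-C\log(2l)z^2$. The uniform law on the two poles has Fr\'echet function $\pi^2/4+z^2$. Mix the two laws, giving weight $c/\log(2l)$ to the first, with $c$ small enough.
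\end{proof}

\begin{lemma}
\label{lma:amp}
Let $U\sim N(0,1)$, $k\ge1$ and $l^2\ge20k$. There is a measurable $\alpha_l:\R\to[1/2,3/2]$ such that $E\{\alpha_l(U)e^{\ii lU}P(U)\}=0$ for every polynomial $P$ of degree at most $k$.
\end{lemma}

\begin{proof}
We use duality, as is common in moment matching constructions \cite{DKPZ}. The squared moduli of the Hermite coefficients of $e^{\ii\nu u}$ are the Poisson probabilities with mean $\nu^2$, and those of order at most $2k$ sum to at most $4^ke^{-\nu^2/2}$. Hence, for $\nu\ge l$ and any complex polynomial $Q$ of degree at most $2k$,
\begin{equation}
\label{eq:herm}
|E\{Q(U)e^{\ii\nu U}\}|\le2^ke^{-5k}\norm Q_2\le3^{-k}\norm Q_2/16 .
\end{equation}
Let $P$ be a complex polynomial of degree at most $k$ with $\norm P_2=1$, and let $F=\re(Pe^{\ii lU})$. Gaussian hypercontractivity gives $EF^4\le E|P|^4\le9^k$. By \eqref{eq:herm}, $EF^2=\{1+\re E(P^2e^{2\ii lU})\}/2\ge1/4$. H\"older's inequality and \eqref{eq:herm} then give
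\[
E|F|\ge(EF^2)^{3/2}(EF^4)^{-1/2}\ge3^{-k}/8\ge2|EF| .
\]
So $F\mapsto EF$ has norm at most $1/2$ on the real subspace of $L^1$ formed by the multiples of such functions. By the Hahn--Banach theorem, it is represented there by a function $\chi$ with $|\chi|\le1/2$. Take $\alpha_l=1-\chi$.
\end{proof}

\subsection{Proofs of main results}
\label{ss:mainproofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\tau$ small and then $k=\lceil C\kappa\rceil$ with $C$ large, where $\tau$ and $C$ depend only on $r$ and $L$. By Lemmas~\ref{lma:lift} and~\ref{lma:grad}, a stage with valid input has $\norm{P_{\hat V}-P_A}\le1/8$ with high probability.

On that event, write a unit vector in $\hat V$ as $\hat v=Av+\xi$, where $A'\xi=0$ and $|\xi|\le1/8$. Then $|v|\ge(63/128)^{1/2}>0.7$ and $hS\hat v=\theta_0v+hS\xi$. Since $hS=\Pi+h(I-\Pi)$, we have $\norm{hS}\le1$ and $\norm{(I-\theta_0\theta_0')hS}\le2h$. Therefore
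\[
|hS\hat v|\ge1/2,\qquad|(I-\theta_0\theta_0')hS\hat v|\le h/4,
\]
and so $\dist(\theta^+,\theta_0)\le h/2$.

Let $K=3rk$, and choose $s_0$ with $\epsilon/2<2^{-s_0}\le\epsilon$. Starting from any $\theta$, run stages $s=0,\dots,s_0$ with $h=2^{-s}$ and batch sizes
\[
n_s=\big\lceil C_*\alpha^{-2}p^K2^{s(r+2)}2^{s_0-s}\log^{r+1}(3/\epsilon)\big\rceil .
\]
For large $C_*$, stage $s$ fails with probability at most $\alpha2^{-(s_0-s)/2}/4$, given that the earlier stages succeeded. These probabilities sum to less than $\alpha$, and $4\sum_sn_s$ is within the stated sample size.

For the running time, abandon stage $s$ if one of its observations has $|X|>n_s$. This has probability at most $Cp/n_s$, which is absorbed in the failure probability. Otherwise, each convex problem has dimension, Lipschitz constant and inverse accuracy polynomial in $n$, so projected gradient descent solves it in polynomial time. By (S), the number $|\cJ|(|\cW|+|\mathcal O|)$ of problems is at most $C_*h^{-C_*}$, and $1/h\le n$.
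\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Work on the event that all stages succeed, and consider the last one. For $x$ with chosen label $j\in\cJ$, let $\mathcal V=\sum_i\hat\lambda_{ji}(z)d^2(\omega_{ji},\mo(x))$. The minimum defining $\hat m_\oplus(x)$ is at most its weighted average over the tuple, hence at most $4\mathcal V$. The triangle inequality gives $d^2(\hat m_\oplus(x),\mo(x))\le10\mathcal V$. A most probable label has probability at least $2^{-r}$. The integrated squared error is therefore at most $2^r\{10\eta h^2+L^2P(J\notin\cJ)\}\le Ch^2\le C\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
With $h=1$ we have $S=I$ and $A=\theta_0$. Allow $C$ to depend on $|\mathcal O|$, and $C_*$ on $|\cW|$. In the proof of Lemma~\ref{lma:lift}, replace \eqref{eq:Di} by
\[
D_i\le2L(L|v_i-T|+1/k)\le C(k+|T|^2),
\]
which uses only boundedness and (G). The same argument gives \eqref{eq:oracle} with $Ck^{-1/2}$ on the right.

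The sets $\cJ$ and $\cW$ now have size at most $C_*$. By Hoeffding's inequality, with high probability the selection step increases the total excess risk by at most $1/k$. For any $\delta>0$ we have $d^2(\omega,\mo(x))\le\delta^2+L^2D(\omega,x)/\varsigma(\delta)$, and hence
\[
\eta\le\delta^2+Ck^{-1/2}/\varsigma(\delta).
\]
Choose $\tau$, then $\delta$, then $k$, so that the bound in Lemma~\ref{lma:grad} is at most $\epsilon^2$. Finally, take $n\ge C_*\alpha^{-2}p^{3rk}$. The running time is bounded as before.
\end{proof}

Both lower bounds use the inequality
\begin{equation}
\label{eq:beat}
(1-\cos l_1s)+(1-\cos l_2s)\ge\tfrac14|1-e^{\ii(l_1-l_2)s}|^2\ge\frac{(l_1-l_2)^2s^2}{\pi^2},\qquad|(l_1-l_2)s|\le\pi,
\end{equation}
which follows from the triangle inequality in $\mathbb C$.

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Constants now depend only on $\beta$. For i), let $W_n(\theta)=n^{-1}\sum_id^2(Y_i,\go(\theta'X_i))$ and $W=EW_n$. The loss is bounded and is $2\pi$-Lipschitz in $\theta'X$. Symmetrization and the contraction inequality give $E\sup_{|\theta|=1}|W_n-W|\le C(p/n)^{1/2}$. By \eqref{eq:growth}, $W(\theta)-W(\theta_0)\ge c|\theta-\theta_0|^\beta$. Markov's inequality proves i).

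For ii), we may assume $2<\beta<3$, because $\mathcal P_p(\tilde\beta,\kappa)\subset\mathcal P_p(\beta,\kappa\pi^{\beta-\tilde\beta})$ when $\tilde\beta<\beta$. Put
\[
m=\lceil\gamma^{5/(\beta-2)}\rceil,\qquad l_1=m\gamma^2,\qquad l_2=l_1-m,\qquad\delta=1/(m\gamma).
\]

\emph{A law whose Fr\'echet function is flat on a short arc.} Let
\[
F(t)=\big\{|\sin(t/2)|-\sin(1/(2m))\big\}_+^\beta=\sum_{l\ge0}F_l\cos lt .
\]
Then $F\ge0$, $F(t)=0$ for $|t|\le1/m$, and $F(t)\ge(|t|/15)^\beta$ for $2/m\le|t|\le\pi$. The function $F$ is $C^2$ with absolutely continuous second derivative. At distance $s$ from $\{\pm1/m\}$, its third and fourth derivatives are bounded by $Cs^{\beta-3}$ and $Cs^{\beta-4}$, uniformly in $m$. The $L^1$ modulus of continuity of the third derivative at scale $s$ is thus at most $Cs^{\beta-2}$, and so $|F_l|\le Cl^{-\beta-1}$. Because $\beta>2$, Lemma~\ref{lma:ring} gives $\sum_{l\ge1}|F_l|/a_l\le1/c_0$ for a constant $c_0>0$.

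Let $\nu$ be the mixture that gives weight $c_0|F_l|/a_l$ to $\mu_{l,-\mathrm{sign}F_l}$ for each $l\ge1$, and the remaining weight to $\mu_{1,0}$. Its Fr\'echet function equals $c_0F(t)$ plus a constant on the equator, and it satisfies the inequality in \eqref{eq:ring}. The weights have polynomially decaying tails and are given by one-dimensional integrals of explicit Lipschitz functions. Hence $\nu$ can be sampled in polynomial time to any inverse polynomial accuracy in total variation.

\emph{The reduction.} Given a pair $(V,\Xi)$, independently draw $X_1\sim N(0,1)$, $\tilde V\sim N(0,I_{p-1})$ and $I$ uniform on $\{1,2\}$. Set
\[
\rho_I=l_I/l_1,\qquad\tilde X=\rho_IV+(1-\rho_I^2)^{1/2}\tilde V,\qquad X=(X_1,\tilde X).
\]
Draw a point from $\frac12\nu+\frac12\mu_{l_I,\exp(\ii\Xi)}$, and obtain $Y$ by adding $(1-\delta^2)^{1/2}X_1$ to its longitude. The vector $X$ is standard Gaussian and independent of $I$.

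Suppose that the first alternative in \eqref{eq:clwe} holds. Let $\theta_0=((1-\delta^2)^{1/2},\delta v_0')'$ and $t_0=\delta v_0'\tilde X$. Given $(X,I)$, the phase $\Xi$ equals $l_It_0$ plus a centered normal variable with variance $1+\gamma^2(1-\rho_I^2)\le3$. Thus $E(e^{\ii\Xi}\mid X,I)=\sigma_Ie^{\ii l_It_0}$ with $\sigma_I\ge e^{-3/2}$. By Lemma~\ref{lma:ring}, the conditional Fr\'echet function given $X$, before the rotation, satisfies
\[
M(t,0)=\mathrm{const}+\frac{c_0}2F(t)-\frac14\sum_{i=1}^2\sigma_ia_{l_i}\cos\{l_i(t-t_0)\},\qquad M(t,z)\ge M(t,0)+\frac{z^2}2 .
\]

Assume that $|v_0'\tilde X|\le\gamma$. Then $|t_0|\le1/m$ and $F(t_0)=0$. For $2/m\le|t|\le\pi$,
\[
M(t,0)-M(t_0,0)\ge c_0F(t)/2\ge c|t-t_0|^\beta .
\]
For $|t|<2/m$ we have $m|t-t_0|\le3$, and \eqref{eq:beat} gives
\[
M(t,0)-M(t_0,0)\ge\frac{c\,m^2(t-t_0)^2}{l_1^2\log(2l_1)}=\frac{c\,(t-t_0)^2}{\gamma^4\log(2l_1)}\ge|t-t_0|^\beta
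\]
for large $p$, because $|t-t_0|^{\beta-2}\le3\gamma^{-5}$. Also, $d((t,z),(t_0,0))\le|t-t_0|+|z|$. After rotation, the conditional Fr\'echet mean is therefore exactly $\go(\theta_0'X)$, and \eqref{eq:growth} holds with $\kappa$ depending only on $\beta$.

On the event $|v_0'\tilde X|>\gamma$, replace the conditional law of $Y$ by the point mass at $\go(\theta_0'X)$. The resulting law belongs to $\mathcal P_p(\beta,\kappa)$, and it is within $2e^{-\gamma^2/2}$ of the original in total variation. So any polynomial number of observations from a member of $\mathcal P_p(\beta,\kappa)$ can be simulated with total variation error $o(1)$.

\emph{The test.} Run the assumed algorithm with $\epsilon=\delta/(2\gamma)$, which is inverse polynomial in $p$, and stop it at its time bound. Let $\hat v$ consist of the last $p-1$ coordinates of $\hat\theta/\delta$, with $\hat v=0$ if there is no output. Under the first alternative, with probability at least $2/3-o(1)$, we have $|\pm\hat v-v_0|\le1/\gamma$ for one choice of sign. For that sign and a new pair,
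\[
E\cos(\Xi\mp\gamma\hat v'V)=\exp\big\{-(1+\gamma^2|v_0\mp\hat v|^2)/2\big\}\ge e^{-1}.
\]
Under the second alternative, both expectations vanish. Average each of the two statistics over $p$ new pairs, and choose the first alternative if either average exceeds $1/4$. This test has advantage at least $2/3-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $l=\lceil\sqrt{20k}\rceil$. For $j\in\{l,l+1\}$, put $\xi_j(u)=\frac23\alpha_j(u)e^{\ii ju}$, with $\alpha_j$ from Lemma~\ref{lma:amp}. Under $P_\theta$, let $X\sim N(0,I_p)$, and let $Y$ given $X$ have law $\frac12\sum_j\mu_{j,\xi_j(\theta'X)}$. By \eqref{eq:ring} and \eqref{eq:beat}, the conditional Fr\'echet mean is $\go(\theta'X)$, and
\[
D(\omega,x)\ge c\min\{1,a_l,a_{l+1}\}\,d^2(\omega,\go(\theta'x)).
\]
Thus $P_\theta\in\mathcal P_p(2,\kappa)$ for the stated values of $\kappa$.

The remainder is the correlation argument of \cite{FGRVX,DKS}. Under $P_0$, let $Y\sim\frac12(\mu_{l,0}+\mu_{l+1,0})$ be independent of $X$. The function $R_\theta=\mathrm dP_\theta/\mathrm dP_0-1$ is bounded by one. For each $y$, it is a function of $\theta'x$ whose Hermite coefficients of order at most $k$ vanish. Hence $|E_0R_\theta R_{\tilde\theta}|\le|\theta'\tilde\theta|^{k+1}$.

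By Hoeffding's inequality for random sign vectors, there is a set $\mathcal T$ of $\lfloor\exp(\sqrt p/4)\rfloor$ unit vectors whose pairwise inner products are at most $p^{-1/4}$ in absolute value. Suppose that a query $\phi$ has $|E_0(\phi R_\theta)|>p^{-k/8}$ for $s$ members of $\mathcal T$. The Cauchy--Schwarz inequality, applied to the signed sum of these $R_\theta$, gives
\[
s^2p^{-k/4}\le s+s^2p^{-(k+1)/4},
\]
so $s\le2p^{k/4}$ for $p\ge16$.

Fix the internal randomness of the algorithm, and answer each query by its expectation under $P_0$. These answers are all valid for every $\theta\in\mathcal T$, with at most $2p^{k/4}\exp(p^{1/3})=o(|\mathcal T|)$ exceptions. By the same Cauchy--Schwarz argument, for large $p$ the output has $|\hat\theta'\theta|\ge1/2$ for at most eight members of $\mathcal T$. Under $P_\theta$, use the oracle that returns the expectation under $P_0$ whenever this is valid, and the exact expectation otherwise. The success probability, averaged over $\theta\in\mathcal T$, tends to zero, which proves the theorem.
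\end{proof}

\end{document}
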